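# Escape Times from Local Maxima for the Stochastic EM Algorithm with Mini-batch Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic approximation EM algorithm is usually started with unit step sizes, so that simulation noise can carry it away from poor local maxima. We ask how long such an escape takes, and how this depends on the mini-batch proportion $\alpha$ of Kuhn, Matias and Rebafka. We consider exponential models with $n$ independent finite-valued pairs of observed and latent variables. Under exact simulation, a local maximum of the log-likelihood of depth $nB$ is left after $\exp(nW+o(n))$ iterations, where $B\le W\le\kappa(\alpha)B$. The constant $\kappa(\alpha)$ is explicit and does not depend on the model. For the classical stochastic EM algorithm it equals $e$, which is optimal. For small mini-batches it is $1+\alpha/2+O(\alpha^2)$, which is optimal to first order. It follows that, in each such model, small enough mini-batches concentrate the stationary distribution on the global maxima. For constant step sizes below one, no model-free upper bound of this kind exists.

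## 1 Introduction

The EM algorithm (Dempster et al., 1977) can stop at a poor local maximum of the likelihood. A common remedy is to simulate the latent variables instead of averaging over them. This is done by the stochastic EM algorithm (Celeux and Diebolt, 1985) and by the SAEM and MCMC-SAEM algorithms (Delyon et al., 1999; Kuhn and Lavielle, 2004). The latter usually begin with an exploration phase in which the step size equals one.

Kuhn, Matias and Rebafka (2020) proposed to resimulate only a random proportion $\alpha$ of the latent variables at each iteration. They proved convergence to critical points for decreasing step sizes, and observed faster progress in the first epochs. This leaves open how mini-batch sampling affects the ability to leave a local maximum.

The evidence that stochastic EM leaves local maxima is mostly experimental (Celeux et al., 1996). Its large-sample theory describes Gaussian fluctuations around the maximum likelihood estimator (Nielsen, 2000). The theory of Freidlin and Wentzell (2012), adapted to discrete time by Kifer (1990), expresses escape times through a variational problem. Azizian et al. (2024) apply it to stochastic gradient descent. For logit dynamics in potential games, where one agent moves at a time, the variational problem is solved by a difference of potentials (Sandholm and Staudigl, 2018). Simultaneous moves can change which equilibrium is selected (Alós-Ferrer and Netzer, 2010). Stochastic EM moves many variables at once and is in general not reversible. We know of no earlier model-free upper bound on its escape exponent in terms of the likelihood barrier.

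In this article we prove such a bound. Under exact simulation, the escape exponent lies between the likelihood barrier and $\kappa(\alpha)$ times that barrier, where

$$
\kappa(\alpha)=\begin{cases}\dfrac{\alpha}{(1-\alpha)\log\frac1{1-\alpha}}, & 0<\alpha\le 1-1/e,\\[3mm] e\alpha, & 1-1/e\le\alpha\le1.\end{cases}\tag{1}
$$

The constant $\kappa(1)=e$ cannot be improved. For $\alpha<1$ the best constant is at least $2/(2-\alpha)$, so that for $\alpha=0.1$ it lies between $1.052$ and $1.055$. We also deduce which maxima can carry the stationary distribution. With two maxima, the batch algorithm selects the global one whenever it is more than $e$ times deeper than the other, and this threshold is optimal.

The proof uses the free energy of Neal and Hinton (1999). Its main step is to run a continuous-time EM flow backwards along a randomly shifted time grid. The random shift is borrowed from online bidding, where it also produces the constant $e$ (see Chrobak et al., 2008).

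## 2 Latent variable model and algorithm

### 2.1 Model and assumptions

The pairs $(y_i,z_i)$, $1\le i\le n$, take values in a finite set $\mathsf Y\times\mathsf Z$, and only the $y_i$ are observed. The complete-data likelihood is $\prod_i f(y_i,z_i;\theta)$, where

$$
f(y,z;\theta)=c(y,z)\exp\{-\psi(\theta)+\langle S(y,z),\phi(\theta)\rangle\},\qquad c>0,
$$

and $\theta$ lies in an open subset $\Theta$ of a Euclidean space. We do not require $f$ to be normalized, so $\psi$ may include a penalty.

The observations are fixed. Their empirical frequencies converge, as $n\to\infty$, to a positive probability vector $w$. Let $\pi_\theta(z|y)$ be the posterior distribution, and let

$$
\ell(\theta)=\sum_y w(y)\log\sum_z f(y,z;\theta)
$$

be the limiting log-likelihood per observation.

Let $\mathcal Q$ be the compact convex set of conditional distributions $q(z|y)$. Put

$$
S(q)=\sum_{y,z}w(y)q(z|y)S(y,z),\qquad D(q\|q')=\sum_{y,z}w(y)q(z|y)\log\frac{q(z|y)}{q'(z|y)},
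$$

and $L(s;\theta)=-\psi(\theta)+\langle s,\phi(\theta)\rangle$. We assume throughout:

- **(A1)** The functions $\psi$ and $\phi$ are twice continuously differentiable. For $s$ in an open set containing $S(\mathcal Q)$, the function $L(s;\cdot)$ has a maximizer $\hat\theta(s)$ that is continuously differentiable in $s$.
- **(A2)** The function $\ell$ has finitely many critical points.

Assumption (A1) corresponds to (M1), (M2) and (M5) of Kuhn et al. (2020). We write $\vartheta(q)=\hat\theta(S(q))$.

### 2.2 Description of the algorithm

Let $\Pi_\theta(z,z'|y)$ be a Markov kernel on $\mathsf Z$, and let $K_\theta=(1-\alpha)\mathrm{Id}+\alpha\Pi_\theta$. At iteration $k$, the algorithm draws $z_{k,i}\sim K_{\theta_{k-1}}(z_{k-1,i},\cdot\,|y_i)$ independently over $i$. It then sets

$$
s_k=(1-\gamma_k)s_{k-1}+\frac{\gamma_k}{n}\sum_{i=1}^nS(y_i,z_{k,i}),\qquad \theta_k=\hat\theta(s_k).
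$$

Initially $s_0=n^{-1}\sum_iS(y_i,z_{0,i})$ and $\theta_0=\hat\theta(s_0)$. Except in Section 4.3, we take $\gamma_k=1$ for all $k$. We consider two kinds of simulation step.

- **(E)** *Exact simulation:* $\Pi_\theta(z,z'|y)=\pi_\theta(z'|y)$ and $0<\alpha\le1$. For $\alpha=1$ this is the classical stochastic EM algorithm.
- **(MH)** *Reversible simulation:* $0<\alpha\le1/2$, and $\Pi_\theta$ is reversible for $\pi_\theta$, with off-diagonal entries that are positive and locally Lipschitz in $\theta$. An example is the Metropolis kernel with uniform proposals.

In both cases all entries of $K_\theta$ are positive.

### 2.3 Modes and their depths

A *mode* is a local maximizer $\theta$ of $\ell$ that is a fixed point of EM, that is, $\vartheta(\pi_\theta)=\theta$. If $L(s;\cdot)$ always has a single critical point, every local maximizer is a mode.

Denote the modes by $\theta^1,\dots,\theta^M$ and suppose that $M\ge2$. Put $\ell_a=\ell(\theta^a)$ and $q^a=\pi_{\theta^a}$. For $a\ne b$, let $h_{ab}$ be the supremum, over continuous paths from $\theta^a$ to $\theta^b$, of the minimum of $\ell$ along the path. The *depth* of mode $a$ is

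$$
B_a=\ell_a-\max_{b\ne a}h_{ab}.
$$

By (A2), modes are strict local maximizers, so $B_a>0$.

## 3 Escape from a local maximum

### 3.1 An equivalent description

Let $Q_k(z|y)$ be the proportion of indices with $z_{k,i}=z$ among those with $y_i=y$. Then $(Q_k)$ is a Markov chain on a grid in $\mathcal Q$ with polynomially many points, and $\theta_k=\vartheta(Q_k)+o(1)$ uniformly. Define

$$
I(q,q')=\sum_yw(y)\min_\mu\sum_{z,z'}\mu(z,z')\log\frac{\mu(z,z')}{q(z|y)K_{\vartheta(q)}(z,z'|y)},
$$

where $\mu$ ranges over the couplings of $q(\cdot|y)$ and $q'(\cdot|y)$. When writing couplings below, we omit $y$ and the average over $y$.

The function $I$ is finite and continuous, because $K_\theta>0$ and the set of couplings depends continuously on its marginals. Counting transitions and using Stirling's formula gives, uniformly over the grid,

$$
\mathbb P(Q_{k+1}=q'\mid Q_k=q)=\exp\{-nI(q,q')+o(n)\}.\tag{2}
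$$

Here we use the fact that a nonnegative matrix with integer margins can be rounded entrywise without changing its margins.

We have $I(q,q')=0$ exactly when $q'=Tq:=qK_{\vartheta(q)}$. The *cost* of a finite sequence in $\mathcal Q$ is the sum of $I$ over its steps. Let $V(q,q')$ be the infimum of the costs of sequences from $q$ to $q'$ with at least one step. The function $V$ satisfies the triangle inequality. It is continuous, since moving the endpoints changes at most two terms. Put $V_{ab}=V(q^a,q^b)$.

The free energy is

$$
\mathcal F(q,\theta)=\ell(\theta)-D(q\|\pi_\theta)=L(S(q);\theta)+\sum_{y,z}w(y)q(z|y)\log\frac{c(y,z)}{q(z|y)}.\tag{3}
$$

Set $F(q)=\max_\theta\mathcal F(q,\theta)=\mathcal F(q,\vartheta(q))$. We call $q$ an *equilibrium* if $q=\pi_{\vartheta(q)}$.

**Lemma 1.**

1. On the segment $[q,q']$ we have $F\ge F(q)-I(q,q')$.
2. There is $\delta>0$, independent of $\alpha$ and $q$, such that, with $\pi=\pi_{\vartheta(q)}$,
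$$F(Tq)-F(q)\ge D(q\|\pi)-D(Tq\|\pi)\ge\delta\alpha D(q\|\pi).$$
3. There are finitely many equilibria. The local maximizers of $F$ are exactly the $q^a$. They are strict, and $F(q^a)=\ell_a$. The number $h_{ab}$ is unchanged if it is defined using $F$ and paths from $q^a$ to $q^b$.

*Proof.* Write $\theta=\vartheta(q)$ and $\pi=\pi_\theta$.

(1) The divergence of a coupling $\mu$ from $\pi(z)K_\theta(z,z')$ equals $D(q\|\pi)$ plus its divergence from $q(z)K_\theta(z,z')$. Passing to second marginals gives $D(q'\|\pi)\le D(q\|\pi)+I(q,q')$. Hence $\mathcal F(q',\theta)\ge F(q)-I(q,q')$. The claim follows because $\mathcal F(\cdot,\theta)$ is concave and lies below $F$.

(2) The first inequality is $F(Tq)\ge\mathcal F(Tq,\theta)$. By compactness, there is $\delta>0$ such that $K_\theta=\delta\alpha\pi+(1-\delta\alpha)K'$, with $K'$ a Markov kernel preserving $\pi$. Convexity and data processing give the second inequality.

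(3) At an equilibrium, $\mathcal F(q,\cdot)$ lies below $\ell$ and touches it at its own maximizer $\theta$. So $\theta$ is a critical point of $\ell$, and equilibria are finite in number.

If $q$ is not an equilibrium, then $F((1-\lambda)q+\lambda\pi)\ge F(q)+\lambda D(q\|\pi)$ for $\lambda\in[0,1]$, so $q$ is not a local maximizer. The remaining claims follow from the continuity of $\vartheta$ and of $\theta\mapsto\pi_\theta$, together with

$$
F(\pi_\theta)\ge\ell(\theta),\qquad \ell(\vartheta(q))\ge F(q).
$$

In the second inequality, equality holds exactly at equilibria. ∎

By part 1, $T$ maps each connected component of a set $\{F>h\}$ into itself. By part 2, along an orbit of $T$ the increments tend to zero and all limit points are equilibria. Every orbit therefore converges to an equilibrium. Also $\sup\ell=\max F$, so the global maximum of $\ell$ is attained at a mode.

### 3.2 Main result

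Let $N_1,\dots,N_M$ be disjoint closed balls in $\mathcal Q$ centred at the $q^a$, small enough that $F>\ell_a-B_a$ on $N_a$. Draw the initial latent variables from the posterior at $\theta^a$. The *escape time* $\tau_a$ is the first $k$ such that $Q_k\in N_b$ for some $b\ne a$.

In case (E), let $\kappa=\kappa(\alpha)$ be given by (1). In case (MH), let $\kappa=1+C\alpha$, where $C$ is a constant that depends on the model and on $\Pi$, but not on $\alpha$.

**Theorem 1.** Let $W_a=\min_{b\ne a}V_{ab}$. As $n\to\infty$, we have $n^{-1}\log\tau_a\to W_a$ in probability and $n^{-1}\log\mathbb E\tau_a\to W_a$. Moreover,

$$
B_a\le W_a\le\kappa B_a .
$$

The proof occupies the next three subsections.

### 3.3 The cost of going downhill

In case (MH), a *trajectory* means an orbit of $T$. In case (E), it means a solution of the continuous-time EM flow

$$
\dot q_t=\pi_t-q_t,\qquad \pi_t=\pi_{\vartheta_t},\quad\vartheta_t=\vartheta(q_t),\tag{4}
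$$

started at a point with positive entries. This flow preserves $\mathcal Q$ and positivity. Write

$$
\ell_t=\ell(\vartheta_t),\qquad F_t=F(q_t),\qquad D_t^+=D(q_t\|\pi_t),\qquad D_t^-=D(\pi_t\|q_t).
$$

Since $\partial_\theta\mathcal F(q_t,\vartheta_t)=0$, we have

$$
\ell_t-F_t=D_t^+,\qquad \dot F_t=D_t^++D_t^-.\tag{5}
$$

Thus the flow also preserves the components of $\{F>h\}$. By LaSalle's principle, it converges to an equilibrium.

**Proposition 1.** Let $p$ and $p'$ be equilibria. Suppose that trajectories starting arbitrarily close to $p$ converge to $p'$. Then

$$
V(p',p)\le\kappa\,\big(F(p')-F(p)\big).
$$

*Proof in case (E).* Fix a solution of (4) converging to $p'$. We bound the cost of jumping from $q_{t+u}$ back to $q_t$ in one iteration.

*First step: the new latent values.* For fixed $\theta$, let

$$
\Delta_t=L(S(q_t);\vartheta_t)-L(S(q_t);\theta)=F_t-\mathcal F(q_t,\theta)\ge0 .
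$$

The function $L$ is affine in $s$, and $\vartheta_t$ is a maximizer. So (3) and (4) give

$$
\dot\Delta_t+\Delta_t=L(S(\pi_t);\vartheta_t)-L(S(\pi_t);\theta)=\ell_t-\ell(\theta)+D(\pi_t\|\pi_\theta)\ge\ell_t-\ell(\theta).
$$

Now fix $t\ge0$ and $u>0$, and take $\theta=\vartheta_{t+u}$, so that $\Delta_{t+u}=0$. Integration yields

$$
0\le\Delta_t\le\int_0^ue^v(\ell_{t+u}-\ell_{t+v})\,dv=\int_0^u(e^v-1)\dot\ell_{t+v}\,dv .
$$

Dividing by $u^2$ and letting $u\to0$ shows that $\dot\ell_t\ge0$. By (3), $D(q_t\|\pi_{t+u})=\ell_{t+u}-F_t+\Delta_t$. Hence

$$
D(q_t\|\pi_{t+u})\le D_t^++\int_0^ue^v\dot\ell_{t+v}\,dv.\tag{6}
$$

*Second step: the choice of the mini-batch.* From now on let $u=\min\{1,-\log(1-\alpha)\}$. Then $e^{-u}\ge1-\alpha$ and $\kappa(\alpha)=\alpha e^u/u$. By (4),

$$
q_{t+u}=e^{-u}q_t+\int_0^ue^{v-u}\pi_{t+v}\,dv=(1-\alpha)q_t+\alpha\bar q,
$$

where $\bar q\in\mathcal Q$ is a mixture of $q_t$ and the $\pi_{t+v}$. Therefore

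$$
\mu(z,z')=(1-\alpha)q_t(z)\mathbf 1_{\{z=z'\}}+\alpha\bar q(z)q_t(z')
$$

is a coupling of $q_{t+u}$ and $q_t$. Joint convexity of the divergence gives

$$
I(q_{t+u},q_t)\le(1-\alpha)D(q_t\|q_{t+u})+\alpha D(\bar q\|q_{t+u})+\alpha D(q_t\|\pi_{t+u}).
$$

By convexity again, the sum of the first two terms is at most

$$
e^{-u}D(q_t\|q_{t+u})+\int_0^ue^{v-u}D(\pi_{t+v}\|q_{t+u})\,dv=\int_0^ue^{v-u}D^-_{t+v}\,dv .
$$

To check this equality, note that $G(v)=D(q_{t+v}\|q_{t+u})$ satisfies $G(u)=0$ and $G'+G=D(\pi_{t+v}\|q_{t+u})-D^-_{t+v}$. Together with (6), we obtain

$$
I(q_{t+u},q_t)\le J(t):=\alpha D_t^++\int_0^ue^{v-u}D^-_{t+v}\,dv+\alpha\int_0^ue^v\dot\ell_{t+v}\,dv .
$$

*Third step: the random shift.* Put $A=F(p')-F(q_0)$. By (5),

$$
\int_0^\infty(D_t^++D_t^-)\,dt=A,\qquad \int_0^\infty\dot\ell_t\,dt=F(p')-\ell_0\le A.
$$

All integrands are nonnegative and $1-e^{-u}\le\alpha$. Hence

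$$
\int_0^u\sum_{j\ge0}J(t+ju)\,dt=\int_0^\infty J(t)\,dt\le\alpha A+\alpha(e^u-1)A=\alpha e^uA .
$$

So some $t_0\in[0,u]$ satisfies $\sum_jJ(t_0+ju)\le\kappa(\alpha)A$. Follow the sequence

$$
p',\ q_{t_0+ju},\ q_{t_0+(j-1)u},\ \dots,\ q_{t_0}.
$$

The cost of its first step tends to zero as $j\to\infty$. Thus $V(p',q_{t_0})\le\kappa(\alpha)A$.

Finally let $q_0\to p$. Then $q_t\to p$ uniformly on $[0,u]$, and the claim follows from the continuity of $V$. ∎

*Proof in case (MH).* Let $q'=Tq$, $\theta=\vartheta(q)$, $\theta'=\vartheta(q')$ and $\pi=\pi_\theta$. Use the reversed coupling $\mu(z',z)=q(z)K_\theta(z,z')$. By reversibility,

$$
I(q',q)\le D(q\|\pi)-D(q'\|\pi)+\sum_zq(z)\xi(z),\qquad \xi(z)=\sum_{z'}K_\theta(z,z')\log\frac{K_\theta(z',z)}{K_{\theta'}(z',z)}.\tag{7}
$$

The off-diagonal entries of $K_\theta$ are of order $\alpha$, its diagonal entries are at least $1/2$, and $K_\theta-K_{\theta'}=O(\alpha|\theta-\theta'|)$. Hence $\xi=O(\alpha|\theta-\theta'|)$.

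By reversibility, $\sum_z\pi(z)\xi(z)$ is the $\pi$-average of the divergences between the rows of $K_\theta$ and $K_{\theta'}$. The chi-square bound shows that it is $O(\alpha|\theta-\theta'|^2)$. Also $q'-q=\alpha(q-\pi)(\Pi_\theta-\mathrm{Id})$, so $|\theta-\theta'|=O(\alpha|q-\pi|)$.

The last term in the bound (7) is therefore $O(\alpha^2|q-\pi|^2)$. Pinsker's inequality and Lemma 1(2) give

$$
I(Tq,q)\le(1+C\alpha)\big(F(Tq)-F(q)\big).
$$

Summing along an orbit and using the continuity of $V$ proves the claim. ∎

### 3.4 Crossing a pass

**Lemma 2.** Let $O$ be a component of $\{F>h\}$.

1. For every $q\in\overline O$, some $q^b\in O$ satisfies $V(q,q^b)=0$.
2. For every equilibrium $p\in\overline O$, some $q^a\in O$ satisfies $V(q^a,p)\le\kappa(\ell_a-F(p))$.

*Proof.* The $T$-orbit of $q\in\overline O$ has zero cost and converges to an equilibrium in $\overline O$. So it suffices to treat equilibria $p\in\overline O$. We use downward induction on $F(p)$.

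If $p$ is a local maximizer of $F$, then it lies in $O$ and both claims are trivial. Otherwise, $p$ is a limit of points of $O$ at which $F>F(p)$. Along a subsequence, their trajectories converge to a single equilibrium $p'\in O$, and their $T$-orbits converge to a single equilibrium $p''\in O$. Both are higher than $p$.

By continuity, $V(p,p'')=0$. By Proposition 1, $V(p',p)\le\kappa(F(p')-F(p))$. Applying the induction hypothesis to $p''$ and $p'$ completes the proof. ∎

**Proposition 2.** For all $a\ne b$, we have $V_{ab}\ge\ell_a-h_{ab}$. Moreover, let $A$ be a nonempty proper set of modes, and put $h(A)=\max_{a\in A,\,b\notin A}h_{ab}$. Then there are $a\in A$ and $b\notin A$ such that

$$
V_{ab}\le\kappa\big(\ell_a-h(A)\big).
$$

*Proof.* By Lemma 1(1), along the polygonal path through a sequence starting at $q^a$, the function $F$ is at least $\ell_a$ minus the cost of the sequence. This proves the lower bound.

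Let $h=h(A)$. Every component of $\{F>h\}$ contains a local maximizer of $F$, so there are finitely many components. None contains modes from both $A$ and $A^c$. Let $O_A$ and $O_{A^c}$ be the unions of the components of each kind.

Choose $a'\in A$ and $b'\notin A$ with $h_{a'b'}=h$. The components of $q^{a'}$ in the sets $\{F\ge h-1/j\}$ are nested, compact and connected, and they contain $q^{b'}$. Their intersection is a connected subset of $\{F\ge h\}$ that meets both $O_A$ and $O_{A^c}$.

A point of $\{F\ge h\}$ outside $\overline{O_A}\cup\overline{O_{A^c}}$ is a strict local maximizer at level $h$, hence is isolated in $\{F\ge h\}$. So the connected set just constructed is covered by the two closures. They must therefore share a point $p$.

The intersection of the two closures lies in $\{F=h\}$ and is mapped into itself by $T$. By Lemma 1(2), $p$ is an equilibrium. Lemma 2 now gives $a\in A$ with $V(q^a,p)\le\kappa(\ell_a-h)$, and $b\notin A$ with $V(p,q^b)=0$. ∎

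Taking $A=\{a\}$ proves that $B_a\le W_a\le\kappa B_a$.

### 3.5 From costs to escape times

The remaining estimates are of Freidlin–Wentzell type. We include proofs adapted to our setting.

**Lemma 3.** Let $\varepsilon>0$.

1. Let $\mathcal C\subset\mathcal Q$ be compact, let $A$ be a nonempty set of modes, and put $v=\max_{q\in\mathcal C}\min_{b\in A}V(q,q^b)$. There is an integer $j$ such that, for large $n$, the chain started anywhere in $\mathcal C$ visits $\bigcup_{b\in A}N_b$ at one of the times $1,\dots,j$ with probability at least $e^{-n(v+\varepsilon)}$.
2. Let $U$ be continuous, with $U(q')-U(q)\le I(q,q')$ for all $q,q'$. There is $c>0$ such that, for large $n$ and all $q$ and $x$,
$$\mathbb P_q\Big(\max_{k\le e^{cn}}U(Q_k)\ge U(q)+x\Big)\le e^{-n(x-\varepsilon)}.$$

*Proof.* (1) Choose a nearly optimal sequence from each point of $\mathcal C$. By continuity and compactness, finitely many of these sequences serve all starting points. Round them to the grid and apply (2).

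(2) For small $\eta>0$, put $U_1=(1-2\eta)U-\eta F$. By Lemma 1, its increments are at most $(1-\eta)I$. Moreover, $U_1(Tq)<U_1(q)$ unless $q$ is an equilibrium.

Let $\chi$ be a continuous function with slope $0$ within distance $\eta$ of the values of $U_1$ at equilibria, and slope $1$ elsewhere. Put $U_2=\chi\circ U_1$. Its increments are also at most $(1-\eta)I$, and $U_2-U$ has oscillation $O(\eta)$.

There is $\delta'>0$ such that $I(q,q')\le\delta'$ implies $U_2(q')\le U_2(q)$. Otherwise, counterexamples would accumulate at a pair $(q,Tq)$. If $q$ is not an equilibrium, this contradicts the strict decrease of $U_1$. If it is, this contradicts the fact that $U_2$ is constant near $q$.

By (2), with $c=\eta\delta'/2$ and $n$ large,

$$
\mathbb E_q\,e^{n(U_2(Q_1)-U_2(q))}\le1+e^{-n\eta\delta'+o(n)}\le1+e^{-cn}.
$$

The maximal inequality for the supermartingale $(1+e^{-cn})^{-k}e^{nU_2(Q_k)}$ gives the claim when $\eta$ is small enough. ∎

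*End of the proof of Theorem 1.* By Lemma 2(1) with $O=\mathcal Q$, every point reaches some mode at zero cost. So every point reaches a mode other than $a$ at cost at most $W_a$. Lemma 3(1) then gives $\mathbb E\tau_a\le je^{n(W_a+\varepsilon)}$.

For the lower bound, let $\sigma$ be the first $k\ge1$ with $Q_k\in N:=\bigcup_bN_b$. Lemma 3(1), with $v=0$, shows that $\sup_q\mathbb P_q(\sigma>e^{cn})$ is superexponentially small for every $c>0$.

The ball $N_b$ lies in a component of $\{F>\ell_b-B_b\}$ whose only mode is $b$. Hence $V(\cdot,q^b)=0$ on $N_b$, and so $V(q^a,\cdot)\ge V_{ab}$ there. Lemma 3(2) with $U=V(q^a,\cdot)$ gives, for $q\in N_a$ and $b\ne a$,

$$
\mathbb P_q(Q_\sigma\in N_b)\le\exp\Big\{-n\Big(V_{ab}-\max_{N_a}V(q^a,\cdot)\Big)+o(n)\Big\}.\tag{8}
$$

Shrinking $N_a$ leaves $\tau_a$ unchanged and makes the maximum in (8) arbitrarily small. A union bound over the visits to $N_a$ yields, for large $n$,

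$$
\mathbb P(\tau_a\le t)\le\mathbb P(Q_0\notin N_a)+te^{-n(W_a-\varepsilon)}.
$$

The first term tends to zero by the law of large numbers. Both limits in the theorem follow. ∎

### 3.6 Limit distribution

The chain $(Q_k)$ has positive transition probabilities, and hence a unique stationary distribution $\nu_n$. Let $h_*=\min_{a\ne b}h_{ab}$, and let $H_a=\ell_a-h_*$ be the height of mode $a$ above the lowest pass. If $M=2$, then $H_a=B_a$.

**Theorem 2.** As $n\to\infty$, we have $\nu_n(N)\to1$. Moreover, $\nu_n(N_a)\to0$ for every mode $a$ such that

$$
H_a<\kappa^{1-M}\max_bH_b .
$$

If $M=2$ and $W_1>W_2$, then $\nu_n(N_1)\to1$.

Recall that $\kappa\to1$ as $\alpha\to0$, in both cases (E) and (MH). Hence each model has a threshold $\alpha_0>0$, independent of $n$, below which the stationary distribution of $\theta_k$ concentrates on the global maximizers of $\ell$.

*Proof. First step.* By Lemma 1, $V(q^a,\cdot)$ is at least some $v_0>0$ outside $N_a$. Choose smaller balls $N_a'$ on which it is at most $v_0/2$.

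Lemma 3 gives $c>0$ with the following property. From any state, with probability tending to one uniformly, the chain enters some $N_a'$ before time $\lfloor e^{cn}\rfloor$, and then stays in $N_a$ until that time. Thus $\nu_n(N)\to1$. This holds for all radii, so we may shrink the balls in the rest of the proof.

*Second step.* Put $R_a=-n^{-1}\log\nu_n(N_a)\ge0$ and $N_A=\bigcup_{a\in A}N_a$. Define

$$
\Phi(A)=\sum_{q\in N_A}\nu_n(q)\,\mathbb P_q(Q_\sigma\in N_{A^c}).
$$

The restriction of $\nu_n$ to $N$ is invariant for the chain observed on $N$. Hence $\Phi(A)=\Phi(A^c)$.

For small balls and large $n$, we claim that

$$
\Big|\,n^{-1}\log\Phi(A)+\min_{a\in A,\,b\notin A}(R_a+V_{ab})\Big|\le\varepsilon.\tag{9}
$$

The upper bound on $\Phi(A)$ follows from (8). For the lower bound, note that the stationary chain starts in $N_a$ and visits $N_b$ within $j$ steps with probability at most $j\Phi(A)$. Lemma 3(1), with $\mathcal C=N_a$, bounds this probability from below and proves (9).

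If $M=2$, then (9) gives $R_2\ge W_1-W_2-2\varepsilon$. This proves the last claim of the theorem.

*Third step.* Put $v_a=R_a+H_a$. Combine (9) with the lower bound of Proposition 2 for $A$ and its upper bound for $A^c$. For some $b\notin A$,

$$
\min_{a\in A}v_a-(h(A)-h_*)\le R_b+\kappa(\ell_b-h(A))+2\varepsilon\le\kappa v_b-\kappa(h(A)-h_*)+2\varepsilon .
$$

Since $\kappa\ge1$ and $h(A)\ge h_*$, it follows that $\min_Av\le\kappa\max_{A^c}v+2\varepsilon$.

Take for $A$ the modes with the $j$ largest values of $v$, for $j=1,\dots,M-1$. This yields $\max v\le\kappa^{M-1}\min v+O(\varepsilon)$. Therefore

$$
R_a\ge\kappa^{1-M}\max_bH_b-H_a-O(\varepsilon),
$$

which proves the theorem. ∎

## 4 Extremal models

Throughout this section the simulation is exact.

### 4.1 Models with a binary latent variable

Let $g$ be smooth, with $g'>0$, on a compact interval containing $[0,1]$ in its interior. Let $\Theta$ be the interior of its range. Suppose that $g-\operatorname{logit}$ has exactly three zeros $x_1<x_0<x_2$ in $(0,1)$, all simple. Let $\Psi$ be a primitive of the inverse function of $g$, and put

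$$
\ell_g(\theta)=\log(1+e^\theta)-\Psi(\theta).
$$

The critical points of $\ell_g$ are two nondegenerate maxima $g(x_1),g(x_2)$ and a minimum $g(x_0)$.

Suppose that the two maxima have different heights, and let $\theta^*$ be the higher one. We realize $\ell_g$ in a correctly specified model. For small $c>0$, both functions

$$
G_1(\theta)=c(\theta-\theta^*)^2,\qquad G_2(\theta)=\ell_g(\theta^*)-\ell_g(\theta)-G_1(\theta)
$$

equal $(\theta-\theta^*)^2$ times a smooth positive function on $\overline\Theta$. Let $y^{(1)},y^{(2)},z$ be independent Bernoulli variables with

$$
\mathbb P_\theta(y^{(j)}=1)=\tfrac12\Big(1+\operatorname{sign}(\theta-\theta^*)\sqrt{1-e^{-2G_j(\theta)}}\Big),\qquad \mathbb P_\theta(z=1)=\frac{e^\theta}{1+e^\theta}.
$$

The observation is $y=(y^{(1)},y^{(2)})$. This model is smooth and identifiable. Under $\theta^*$ the limit $w$ is uniform, and $\ell=\ell_g$ up to a constant.

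As sufficient statistic, take $z$ together with the indicators of the four values of $y$. Writing $x=\sum_yw(y)q(1|y)$, we have $L(S(q);\theta)=\theta x-\Psi(\theta)$ up to a constant. This function is strongly concave, with interior maximizer $g(x)$. Both properties persist for nearby $s$, so (A1) holds. Assumption (A2) holds by construction.

The kernel $K_\theta$ does not depend on $y$. By convexity, averaging over $y$ does not increase costs. We may therefore compute on $x\in[0,1]$, where $F'=g-\operatorname{logit}$. In particular,

$$
B_i=\Big|\int_{x_i}^{x_0}(g(x)-\operatorname{logit}x)\,dx\Big|,\qquad i=1,2 .
$$

We write $m(x)=e^{g(x)}/(1+e^{g(x)})$, and $\operatorname{kl}$ for the divergence between Bernoulli distributions.

### 4.2 Optimality of the constants

Put $\underline\kappa(1)=e$, and $\underline\kappa(\alpha)=2/(2-\alpha)$ for $\alpha<1$.

**Theorem 3.** Let $\alpha\in(0,1]$, $t\in(0,1)$ and $\varepsilon>0$. There is a model as in Section 4.1, with a spurious mode $\theta^1$ and true parameter $\theta^2$, such that

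$$
|B_1/B_2-t|\le\varepsilon,\qquad W_1\ge(\underline\kappa(\alpha)-\varepsilon)B_1,\qquad W_2\le(1+\varepsilon)B_2 .
$$

Thus the lower constant $1$ in Theorem 1 is optimal for every $\alpha$. The upper constant is optimal for $\alpha=1$, and optimal up to $O(\alpha^2)$ as $\alpha\to0$. If $t>1/\underline\kappa(\alpha)$ and $\varepsilon$ is small, then $W_1>W_2$, so the stationary distribution concentrates on $\theta^1$. For two modes and $\alpha=1$, the threshold $1/e$ of Theorem 2 is therefore optimal too.

*Proof.* We take $x_0=1/2$ and first construct $g$ on $[0,1/2]$. To bound $W_1$ from below, we exhibit a nondecreasing function $U$, constant on $[1/2,1]$, such that

$$
U(x')-U(x)\le I(x,x')\quad\text{for all }x,x'.\tag{10}
$$

Then $W_1\ge U(x_2)-U(x_1)$, however $g$ is continued to the right.

*First step: the left mode when $\alpha=1$.* For small $\rho>0$, let

$$
g(x)=\log x-1-1/x\qquad\text{on }[\rho,1/4].
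$$

On $[1/4,1/2]$ use a fixed increasing extension that stays below $\operatorname{logit}$ until it crosses it at $1/2$. On $[0,\rho]$ use an increasing extension with $g\ge g(\rho)-1$, and with $g'<4$ on $[0,\rho/2]$.

Since $\operatorname{logit}'\ge4$ and $g(\rho)<\operatorname{logit}(\rho/2)$, there is a single zero $x_1$ in $(0,1/2)$, and $x_1<\rho/2$. The intervals $[x_1,\rho]$ and $[1/4,1/2]$ contribute $O(1)$ to the depth. Hence $B_1=\log(1/\rho)+O(1)$.

Let $\bar x$ be the projection of $x$ on $[\rho,1/4]$, and put $U(x)=e\log\bar x$. If $U(x')>U(x)$, then $x\le\bar x<\bar x'\le x'$. Since $\log m(x)\le g(\bar x)$,

$$
I(x,x')=\operatorname{kl}(x'\|m(x))\ge x'\big(\log x'-1-g(\bar x)\big)\ge\frac{\bar x'}{\bar x}\ge e\log\frac{\bar x'}{\bar x}.
$$

This is (10). Thus $W_1\ge e\log(1/(4\rho))$, which exceeds $(e-\varepsilon)B_1$ for small $\rho$.

*Second step: the left mode when $\alpha<1$.* Let $\varphi(x)=(x-\frac14)(\frac12-x)$. For small $\eta>0$, put $g=\operatorname{logit}-\eta\varphi$ on $[1/4,1/2]$, and extend it above $\operatorname{logit}$ on $[0,1/4)$. Then $x_1=1/4$ and $B_1=\eta\int_{1/4}^{1/2}\varphi$.

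Fix $0<\beta<2/(2-\alpha)$ and let $U(x)=\eta\beta\int_0^x\max(\varphi,0)$. The variational formula for relative entropy gives $I(x,x')\ge\lambda(x'-x)-\Lambda_x(\lambda)$ for all $\lambda$. Here, with $m=m(x)$,

$$
\Lambda_x(\lambda)=x\log\big(1+\alpha(1-m)(e^{-\lambda}-1)\big)+(1-x)\log\big(1+\alpha m(e^\lambda-1)\big).
$$

Let $x\in[1/4,1/2]$ and $d=x'-x>0$. Choose $\lambda=\eta\beta\varphi(x)+\sqrt\eta\,d$. As $\eta\to0$, we have uniformly

$$
\Lambda_x'(0)=-\alpha x(1-x)\eta\varphi(x)(1+o(1)),\qquad \Lambda_x''=\alpha(2-\alpha)x(1-x)(1+o(1))\ \text{ on }[0,\lambda].
$$

Since $\beta(1-\alpha/2)<1$, Taylor's formula gives, for some $c>0$ and small $\eta$,

$$
\Lambda_x(\lambda)\le\alpha x(1-x)\lambda\big[\sqrt\eta\,d-c\eta\varphi(x)\big].
$$

If the bracket is positive, then $\lambda=O(\sqrt\eta\,d)$. So in all cases $\Lambda_x(\lambda)\le C'\eta d^2$. For small $\eta$, it follows that

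$$
I(x,x')\ge\eta\beta\varphi(x)d+(\sqrt\eta-C'\eta)d^2\ge\eta\beta\varphi(x)d+\eta d^2\ge U(x')-U(x).
$$

If $x<1/4<x'$, then $Tx\le1/4$, and Pinsker's inequality gives $I(x,x')\ge2(x'-1/4)^2\ge U(x')$. In all other cases $U(x')\le U(x)$. So (10) holds and $W_1\ge\beta B_1$.

*Third step: the right mode.* Choose $x_2\in(1/2,1)$ with $\operatorname{kl}(\frac12\|x_2)=B_1/t$. For small $\delta>0$, let

$$
g(x)=\operatorname{logit}x_2+\delta(x-x_2)\qquad\text{on }[1/2+\delta,1].
$$

Join the two pieces smoothly and increasingly, staying above $\operatorname{logit}$. As $\delta\to0$, we have $B_2\to\operatorname{kl}(\frac12\|x_2)$.

Put $x^{(0)}=1/2$ and $x^{(j+1)}=(1-\alpha)x^{(j)}+\alpha x_2$. Consider the sequence $x_2,x^{(J)},\dots,x^{(0)}$. Every step starts at a point above $1/2$, where $g\to\operatorname{logit}x_2$ as $\delta\to0$.

With the parameter frozen at that value, use the reversed coupling of (7), for which now $\xi=0$. It bounds the cost of the step from $x^{(j+1)}$ to $x^{(j)}$ by

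$$
\operatorname{kl}(x^{(j)}\|x_2)-\operatorname{kl}(x^{(j+1)}\|x_2).
$$

The cost of the first step tends to zero as $J\to\infty$. Also $V(\frac12,x_1)=0$ by Lemma 2(1). Hence $\limsup_{\delta\to0}W_2\le\operatorname{kl}(\frac12\|x_2)$, and a small $\delta$ completes the construction. ∎

### 4.3 Step sizes smaller than one

Reducing the step size and reducing $\alpha$ both shorten the moves of the algorithm. However, the first destroys the model-free bound.

**Proposition 3.** Fix $\alpha\in(0,1]$ and $\gamma_k\equiv\gamma\in(0,1)$. For every $C>0$, there is a model as in Section 4.1 with a spurious mode at $\log2$, of depth at most $\log3$, and with $\theta^*<0$, that has the following property. Started from the posterior at $\log 2$, the algorithm satisfies $\theta_k>0$ for all $k\le e^{Cn}$, with probability tending to one.

*Proof.* Choose an integer $J>8C/\alpha^2$ and put $\rho=\alpha\gamma(1-\gamma)^J/4$. Let

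$$
g(x)=x-\Gamma\ \text{ on }[0,\rho/2],\qquad g(x)=\log2+\tfrac12\big(x-\tfrac23\big)\ \text{ on }[\rho,1],
$$

with $\Gamma$ large and a single crossing of $\operatorname{logit}$ in between. Then $x_2=2/3$ and

$$
B_2\le\int_0^{2/3}(\log2-\operatorname{logit}x)\,dx=\log3.
$$

For large $\Gamma$ we have $B_1>B_2$, so $\theta^*=\operatorname{logit}x_1<0$.

Let $X_k=n^{-1}\sum_iz_{k,i}$ and $\bar X_k=(1-\gamma)\bar X_{k-1}+\gamma X_k$, with $\bar X_0=X_0$. Then $\theta_k=g(\bar X_k)+o(1)$ uniformly. Let $\zeta$ be the first $k$ with $\bar X_k<\rho$. For large $n$, we have $\theta_k>0$ whenever $k<\zeta$.

On $\{\zeta\ge k\}$, the conditional mean of $X_k$ given the past is thus at least $\alpha/2$. By Hoeffding's inequality, the conditional probability that $X_k\le\alpha/4$ is at most $e^{-n\alpha^2/8}$.

If $X_0\ge1/2$ and $\zeta=k$, then the choice of $\rho$ forces $k\ge J$ and $X_{k-j}\le\alpha/4$ for $0\le j<J$. Therefore

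$$
\mathbb P(\zeta\le e^{Cn})\le\mathbb P(X_0<1/2)+e^{Cn}e^{-nJ\alpha^2/8}\longrightarrow0.\qquad∎
$$

## 5 Conclusion

With unit step size and exact simulation, the likelihood barrier determines the escape exponent up to a factor $\kappa(\alpha)\le e$. This factor does not depend on the dimension, on the sizes of $\mathsf Y$ and $\mathsf Z$, or on the amount of missing information.

Small mini-batches therefore lose little in exploration, and they can gain a great deal. For example, passing from $\alpha=1$ to $\alpha=0.1$ never multiplies an escape exponent by more than $1.055$. In the batch-extremal models of Theorem 3, it divides one by more than $2.5$. These comparisons also hold when time is counted in epochs.

Several questions remain open. For $0<\alpha<1$, we have only located the best constant between $2/(2-\alpha)$ and $\kappa(\alpha)$. For Metropolis kernels, our constant depends on the model. Finally, our proofs require finite-valued, conditionally independent variables, so they do not cover continuous random effects or the stochastic block model.
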